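# A Critical Width for Tempered Posteriors of Deep RKHS Superposition Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wahkon model places independent Gaussian-process priors on the univariate links of a deep Kolmogorov–Arnold network. It has no selection mechanism, so one might expect every superfluous link to cost as much as a useful one. We show that the cost is far smaller. Consider Matérn links with RKHS $H^\alpha$, $\alpha\ge2$, scaled to match the classical smoothing-spline penalty, and let the target be an unknown network of bounded size and norm. At every fixed depth that can represent the target, the tempered posterior attains the univariate minimax rate $n^{-2\alpha/(2\alpha+1)}$ for all sufficient widths $W$ up to the order of
$$W^*=n^{\frac1{2\alpha+1}-\frac1{4\alpha^2+1}}.$$
For nonconstant targets in dimension at least $2\alpha-1$, this threshold is sharp: among widths exceeding $W^*$ by at most a small power of $n$, the minimax rate is attained if and only if $W=O(W^*)$. At the threshold, the tempered posterior then shrinks almost all first-layer units by a polynomial factor relative to the prior. The lower bound also holds for the ordinary posterior. The upper bound is proved only with tempering.

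## 1 Introduction

Compositions of smooth univariate functions can be estimated at the univariate rate in any input dimension (Horowitz and Mammen, 2007). In practice the composition is unknown, and one fits a network much larger than the target. Bayesian theory usually pays for the excess with a hyperprior on the structure or with heavy tails. Plain Gaussian priors are thought to lack this protection, because their infinite-width limits are Gaussian processes (GPs), which cannot learn compositions optimally.

Chen, Zhong and Ma (2026) introduced Wahkon, a Kolmogorov–Arnold network whose links lie in a reproducing kernel Hilbert space (RKHS). They identified its penalized estimator with the posterior mode under independent GP priors, and gave a risk bound involving a power of the product of the layer widths. They also report that they overparameterize in practice. Their simulated prior draws resemble a spike-and-slab distribution, and they suggest that automatic shrinkage of many links may explain the method's success. This raises two questions. Can a network of independent Gaussian links switch off the units it does not need? If so, how many can it afford?

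This article makes three contributions, for Matérn links of order $\alpha\ge2$ at the smoothing-spline scale. First, we prove that at every fixed depth the tempered posterior of a width-$W$ network has squared error of order at most
$$n^{-\frac{2\alpha}{2\alpha+1}}+W\,n^{-\frac{4\alpha^2}{4\alpha^2+1}},$$
for widths up to a small power of $n$ beyond the point $W^*$ where the two terms meet. A superfluous unit therefore costs no more than one univariate function of smoothness $2\alpha^2$, and links between superfluous units are free. Second, for nonconstant targets in dimension $D\ge2\alpha-1$, we prove that the minimax rate is lost in this range once $W/W^*\to\infty$. This holds at every depth, and at depth two the displayed rate is exact above $W^*$. Third, under the same conditions, we prove that the shrinkage occurs: at the critical width, almost all first-layer units collapse under the tempered posterior. None of the rates has a logarithmic factor.

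## 2 Background and Motivation

**Superposition networks.** Kolmogorov–Arnold networks (Liu et al., 2025) put a learned univariate function on each edge. Chen, Zhong and Ma (2026) penalize these functions by squared RKHS norms, extending the spline–GP correspondence of Wahba (1978). Their prior is a deep GP (Damianou and Lawrence, 2013) with additive layers. Their rate concerns a point estimator under norm bounds on the links, and they leave posterior inference open.

**Posterior contraction for deep priors.** Finocchio and Schmidt-Hieber (2023) and Abraham and Deo (2023) adapt to an unknown composition through a hyperprior on its structure. Castillo and Randrianarisoa (2025) use horseshoe priors on length scales, and Castillo and Egels (2025) use heavy-tailed weights. The last two papers work mainly with tempered posteriors. Kong and Kim (2025) allow Gaussian weights in networks whose size is matched to the rate. To our knowledge, no earlier result accommodates polynomially many superfluous, identically distributed GP links at the minimax rate, or finds the width at which this fails.

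**Other related works.** Pleiss and Cunningham (2021) show that large width can harm deep GPs. Giordano, Ray and Schmidt-Hieber (2022) prove that GP priors are suboptimal for compositions. Kozdoba and Mannor (2026) study the collapse of the prior as depth grows.

Our proofs borrow several ideas. The small-deviation exponent of a single iterated process is due to Aurzada and Lifshits (2009). The passage from prior mass to tempered contraction follows Zhang (2006) and Bhattacharya, Pati and Yang (2019). Lower bounds through ratios of prior masses go back to Castillo (2008). Distances between random tensors and subspaces were studied by Bhaskara et al. (2014) and Vershynin (2020); we prove the version needed here.

## 3 The Overparameterized Wahkon Network

### 3.1 Architecture and Regression Model

We observe $y_i=\eta(\mathbf x_i)+\epsilon_i$, $i=1,\dots,n$. The $\mathbf x_i$ are uniform on $[0,1]^D$, the $\epsilon_i$ are standard normal, and all are independent. Write $\|\cdot\|$ for the $L^2([0,1]^D)$ norm and $\|\cdot\|_n$ for its empirical version.

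The fitted network has fixed depth $L\ge2$ and widths $(D,W,\dots,W,1)$, where $W$ may depend on $n$. Starting from $\mathbf x^{(0)}=\mathbf x$, layer $l$ computes $\mathbf x^{(l)}=\Phi^{(l)}(\mathbf x^{(l-1)})$ by
$$x^{(l)}_i=\sum_j\phi^{(l)}_{ij}\big(x^{(l-1)}_j\big).$$
The output is $f(\mathbf x)=x^{(L)}_1$. We write $u_j=x^{(1)}_j$ for the first-layer units.

### 3.2 Kernel and Target

Fix a real $\alpha\ge2$ and put $\nu=\alpha-\frac12$. The kernel is the Matérn kernel
$$\mathcal K(s,t)=\int e^{i\xi(s-t)}S(\xi)\,d\xi,\qquad S(\xi)=c_\alpha(1+\xi^2)^{-\alpha},$$
normalized so that $\mathcal K(t,t)=1$. Its RKHS $\mathcal H$ is the Sobolev space $H^\alpha(\mathbb R)$.

**Assumption 3.1 (Target).** The function $\eta$ is a network of depth at most $L$, with hidden widths at most $W_0$ and link norms at most $C_\phi$ in $\mathcal H$. The constants $W_0$ and $C_\phi$ are fixed, and $W\ge W_0$.

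This assumption is in force throughout. The prior uses no further information about the target. The class contains a univariate Sobolev ball, so no estimator has worst-case squared error of smaller order than $n^{-2\alpha/(2\alpha+1)}$ (Stone, 1982).

## 4 The Hierarchical Bayesian Model

### 4.1 Prior Specification

Put
$$N=n^{\frac1{2\alpha+1}},\qquad k=n^{\frac1{4\alpha^2+1}},\qquad W^*=\frac Nk,\qquad r_n^2=\frac{N+Wk}{n}.$$
Under the prior $\Pi$, all links are independent $\mathcal{GP}(0,\tau\mathcal K)$, with $\tau=\tau_0/N$ for a fixed $\tau_0>0$. This is the calibration $\tau=1/(n\lambda)$ of Chen, Zhong and Ma at the smoothing-spline penalty $\lambda\asymp n^{-2\alpha/(2\alpha+1)}$.

**Proposition 4.1 (Prior mass).** If $W\le N/\log n$, there is a distribution $Q$ on the links such that
$$\mathrm{KL}(Q\,\|\,\Pi)\le C(N+Wk),\qquad \sup_{\mathbf x}\ \mathbb E_Q\,[f(\mathbf x)-\eta(\mathbf x)]^2\le Cr_n^2 .$$

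**Remark 1 (Where $k$ comes from).** A unit is cheapest to silence from both sides at once. Confining its value to an interval of length $\delta=\sqrt\tau\,m^{-\nu}$ costs about $m$ in log prior probability. Its outgoing link then needs to be small only on that short interval, where the level $\sqrt\tau(\delta/m)^\nu$ costs another $m$. The unit leaves a squared error $\tau^{1+\nu}m^{-2\nu^2-2\nu}$. This balances $m/n$ at $m\asymp k$, because
$$n\tau^{1+\nu}\asymp n^{1/2}=k^{2\nu^2+2\nu+1}.\tag{1}$$

### 4.2 Posterior Distribution

For $0<\rho\le1$, let
$$d\Pi_\rho\ \propto\ \exp\Big\{-\frac\rho2\sum_{i=1}^n[y_i-f(\mathbf x_i)]^2\Big\}\,d\Pi .$$
The ordinary posterior is $\Pi_1$. For $\rho<1$, the tempered posterior $\Pi_\rho$ is the posterior computed with a working noise variance $1/\rho$ larger than the true one.

## 5 Asymptotic Analysis

Below, $c_0=c_0(\alpha,L,D)>0$ is a small constant, $a_n\to\infty$ is an arbitrary sequence, and $\mathbb E$ averages over the data.

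**Theorem 5.1 (Convergence rate).** Let $0<\rho<1$ and $W\le N/\log n$. Uniformly over the targets in Assumption 3.1,
$$\mathbb E\int\Big(\|f-\eta\|_n^2+\big\|\,|f-\eta|\wedge1\,\big\|^2\Big)\,d\Pi_\rho\le Cr_n^2 .$$
If also $W\le n^{c_0}W^*$, then $\mathbb E\,\Pi_\rho(\|f-\eta\|^2>a_nr_n^2)\to0$.

At $W\asymp W^*$ and $L\ge3$, the number of links exceeds $nr_n^2$ by a power of $n$. A prior-mass argument that spent even a constant on each link could not give this theorem.

**Theorem 5.2 (Lower bound).** Let $0<\rho\le1$ and $D\ge2\alpha-1$, and let $\eta$ be fixed and nonconstant. If $W^*\le W\le n^{c_0}W^*$, then
$$\mathbb E\,\Pi_\rho\Big(\|f-\eta\|^2\le a_n^{-1}\,n^{-\frac{2\alpha}{2\alpha+1}}\,(W/W^*)^{\kappa}\Big)\to0,$$
where $\kappa=1$ for $L=2$ and $\kappa=1-1/\alpha$ for $L\ge3$. For $L=2$, this holds for all $W^*\le W\le N/\log n$.

The lower bound holds at each nonconstant target, however smooth. Combining the two theorems, along a subsequence if necessary, gives the main result.

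**Corollary 5.3 (Critical width).** Let $0<\rho<1$, $D\ge2\alpha-1$ and $W\le n^{c_0}W^*$, and let $\eta$ be fixed and nonconstant. At every depth $L\ge2$, the tempered posterior contracts at the squared rate $n^{-2\alpha/(2\alpha+1)}$ if and only if $W=O(W^*)$. For $L=2$ and $W\ge W^*$, its squared contraction rate is exactly $Wn^{-4\alpha^2/(4\alpha^2+1)}$.

For the cubic-spline order $\alpha=2$ and $D\ge3$, we have $r_n^2=n^{-4/5}+Wn^{-16/17}$, and the critical width is $n^{12/85}$.

To describe the shrinkage, define the *effective range* of a unit $u$ at level $\vartheta\in(0,1)$ by
$$s_\vartheta(u)=\inf\{\mathrm{Leb}(E):\ \mathbb P(u(\mathbf X)\in E)\ge1-\vartheta\},$$
with $\mathbf X$ uniform on $[0,1]^D$. Under the prior, the variables $s_\vartheta(u_j)/\sqrt\tau$ are independent and almost surely positive, with a common law that does not depend on $n$.

**Theorem 5.4 (Automatic shrinkage).** Under the conditions of Corollary 5.3, suppose that $W\ge W^*$ and $W=O(W^*)$. For every $\vartheta\in(0,1)$,
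$$\mathbb E\,\Pi_\rho\Big(\#\{j:\ s_\vartheta(u_j)>a_n\sqrt\tau\,k^{-\nu}\}>\vartheta W\Big)\to0 .$$

Thus almost all first-layer units contract by at least the factor predicted in Remark 1.

Theorem 5.1 cannot be deduced from the posterior mode. Without norm constraints, the mode of a deep network fits the noise.

**Proposition 5.5 (The mode).** Let $L>\alpha+5/2$, $\eta=0$ and $\lambda\asymp n^{-2\alpha/(2\alpha+1)}$. At any width, with probability tending to one, every global minimizer $\hat f$ of $\|y-f\|_n^2+\lambda\sum\|\phi^{(l)}_{ij}\|_{\mathcal H}^2$ satisfies $\|\hat f-\eta\|_n\ge c>0$.

## 6 Conclusion

Composition gives independent Gaussian links a pruning mechanism of their own. In the setting studied here, it protects the minimax rate of the tempered posterior up to a polynomial width, and the threshold does not depend on depth.

Several questions remain open. We do not know whether Theorem 5.1 holds at $\rho=1$. For $L\ge3$, the two bounds identify the threshold but not the exact rate above it. The lower bound does not cover $D<2\alpha-1$. Other prior scales, the Gaussian kernel, and the coverage of credible sets are not treated.

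# Appendix

## A Proofs of Main Results

Throughout, $n$ is large, $Z\sim\mathcal{GP}(0,\mathcal K)$, and
$$H=N+Wk,\qquad R^2=H/N=1+W/W^*.$$
The constants $c,C$ do not depend on $n$ or $W$. Writing a spectral density as a sum splits the corresponding stationary Gaussian process into independent parts.

We use four known facts about centered Gaussian processes. For the first three, see Lifshits (2012).

- **Anderson's inequality.** Adding an independent centered Gaussian process cannot increase the probability of a symmetric convex set.
- **Šidák's inequality.** A symmetric slab and a symmetric convex set are nonnegatively correlated.
- **Gaussian concentration.** A seminorm exceeds its mean by $\sigma\sqrt{2t}$ with probability at most $e^{-t}$, where $\sigma$ is its supremum on the unit ball of the RKHS.
- **Matérn small deviations.** For $\varepsilon\le1$, $-\log\mathbb P(\sup_{[0,1]}|Z|\le\varepsilon)\le C\varepsilon^{-1/\nu}$ (van der Vaart and van Zanten, 2011, Lemma 3).

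### A.1 Proof of Proposition 4.1

**Lemma A.1.** For every interval $I$ of length $T$ and every $m\ge1$,
$$-\log\mathbb P\Big(\sup_I|Z|\le(T/m)^\nu\Big)\le C(m+\log^2T).$$

*Proof.* The process $T^{-\nu}Z(Tt)$ has spectral density $c_\alpha(T^2+\xi^2)^{-\alpha}$. Split it as $Y_0+Y_1$, with frequencies $|\xi|\le1$ and $|\xi|>1$ respectively. It suffices to bound each part by $m^{-\nu}/2$ on $[0,1]$.

The spectral density of $Y_1$ is at most $2^\alpha S$. By Anderson's inequality and the Matérn bound, the event for $Y_1$ has probability at least $e^{-Cm}$.

The process $Y_0$ is entire, and each derivative $Y_0^{(r)}(0)$ has variance at most $T^{-2\nu}$. By Taylor's series, the event for $Y_0$ holds if $|Y_0^{(r)}(0)|\le2^rm^{-\nu}/(2e^2)$ for all $r\ge0$. By Šidák's inequality, this has probability at least
$$\prod_{r\ge0}\mathbb P\big(|Z(0)|\le c\,2^r(T/m)^\nu\big)\ge\exp\{-C-C\log^2(m/T)\}.\qquad\square$$

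**Construction of $Q$.** Extend the target to depth $L$ using smooth, compactly supported links that equal the identity on its range. Pad its hidden widths to $W_0$ with zero links. Call the inputs, the output and the first $W_0$ units of each hidden layer *active*, and all other units *idle*. The true links $\phi^*$ are uniformly bounded and Lipschitz, and the true unit values lie in a fixed interval $[-B,B]$. Put $I=[-B-1,B+1]$ and
$$\varepsilon_1=\sqrt\tau N^{-\nu},\qquad\delta=\sqrt\tau k^{-\nu},\qquad\varepsilon_2=\sqrt\tau(\delta/k)^\nu .$$
Then $\varepsilon_1^2\asymp N/n$, and $\varepsilon_2^2\asymp k/n$ by (1).

Give each idle unit a center, defined by
$$z^{(1)}_i=0,\qquad z^{(l)}_i=\sum_{j\ \mathrm{idle}}\phi^{(l)}_{ij}\big(z^{(l-1)}_j\big).$$
Let $A_1,\dots,A_{L-1}\ge1$ be constants chosen below. Under $Q$, the layers are drawn in order. Given the earlier layers, the links of a layer are independent with the following laws.

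| Link | Law under $Q$ | Divergence from the prior |
|---|---|---|
| active to active | $\phi^*$ plus a prior draw conditioned to be bounded by $\varepsilon_1$ on $I$ | $\le CN$ |
| active to idle | prior, conditioned to be bounded by $\delta$ on $I$ | $\le Ck$ |
| idle unit $j$ of layer $l$ to active | prior, conditioned to be bounded by $\varepsilon_2$ within distance $A_l\delta$ of $z^{(l)}_j$ | $\le Ck$ |
| idle to idle | prior | $0$ |

The last column follows from Lemma A.1 and $\log^2n\le Ck$. In the first row, the Cameron–Martin formula and symmetry show that the shift adds $\|\phi^*\|_{\mathcal H}^2/(2\tau)\le CN$. There are $O(1)$ links of the first kind and $O(W)$ of the next two kinds. The chain rule gives $\mathrm{KL}(Q\|\Pi)\le CH$.

**The error.** Fix $\mathbf x$. Let $e_l$ be the largest error of an active unit in layer $l$, with $e_0=0$. Let $G_l$ be the event that, in each layer $l'\le l$, we have $e_{l'}\le1$ and every idle unit is within $A_{l'}\delta$ of its center. Condition on the first $l-1$ layers and suppose that $G_{l-1}$ holds.

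An idle unit of layer $l$ differs from its center by two terms. The active units contribute at most $\max(D,W_0)\delta$. The idle units contribute a centered Gaussian variable. Since $\mathbb E[Z(s)-Z(t)]^2\le C(s-t)^2$, its variance is at most
$$CW\tau A_{l-1}^2\delta^2\le CA_{l-1}^2\delta^2/\log n .$$
This term is absent for $l=1$. For a large enough constant $A_l$, all idle units of layer $l$ are therefore within $A_l\delta$ of their centers, except with probability $n^{-9}$.

For the active units,
$$e_l\le Ce_{l-1}+C\varepsilon_1+\max_{i\ \mathrm{active}}\Big|\sum_{j\ \mathrm{idle}}\phi^{(l)}_{ij}\big(x^{(l-1)}_j\big)\Big| .$$
Each inner sum has independent symmetric terms bounded by $\varepsilon_2$. Its $L^p$ norm is thus at most $C_p\sqrt W\varepsilon_2\le C_pr_n$. By induction, $\|e_l1_{G_{l-1}}\|_{L^p(Q)}\le C_pr_n$ for every $p$. As $r_n$ is polynomially small, a large $p$ gives $Q(G_{L-1}^c)\le Cn^{-9}$.

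By Šidák's inequality, every last-layer link has bounded conditional fourth moment at every point, so $\mathbb E_Qe_L^4\le CW^4$. The Cauchy–Schwarz inequality now gives $\mathbb E_Qe_L^2\le Cr_n^2+CW^2n^{-9/2}\le Cr_n^2$. $\square$

### A.2 Preliminary Material

Let $\ell_f$ be the log-likelihood ratio of $f$ against $\eta$, and put
$$\mathcal Z=\int e^{\rho\ell_f}d\Pi,\qquad\Lambda(s)=\int e^{-s\|f-\eta\|^2}d\Pi .$$
For fixed $K\ge1$, call a sequence of sets of networks *$K$-negligible* if its prior probability is $o(\Lambda(Kn))$.

**Lemma A.2.** Let $0<\rho\le1$ and $W\le N/\log n$. If $E$ is $K$-negligible, then $\limsup\mathbb E\,\Pi_\rho(E)\le2/K$. If $K'$ is large enough in terms of $K$, every set of prior probability $O(e^{-K'H})$ is $K$-negligible.

*Proof.* Put $s=Kn$ and $dQ_s=\Lambda(s)^{-1}e^{-s\|f-\eta\|^2}d\Pi$. Let $v$ and $\hat v$ be the $Q_s$-means of $\|f-\eta\|^2$ and $\|f-\eta\|_n^2$. Given the design, $\int\ell_f\,dQ_s$ is normal with mean $-n\hat v/2$ and variance at most $n\hat v$. It is therefore at least $-n\hat v-\chi^2/2$ for a standard normal $\chi$. Jensen's inequality gives
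$$\log\mathcal Z\ge\log\Lambda(s)+sv-n\hat v-\chi^2/2 .$$
By Markov's inequality, $\hat v\le Kv$ and $\chi^2/2\le K$ with probability at least $1-2/K$. Since $\mathbb Ee^{\rho\ell_f}\le1$, it follows that
$$\mathbb E\,\Pi_\rho(E)\le2/K+e^K\,\Pi(E)/\Lambda(s).$$
Finally, Jensen's inequality and Proposition 4.1 give $\log\Lambda(s)\ge-s\,\mathbb E_Q\|f-\eta\|^2-\mathrm{KL}(Q\|\Pi)\ge-CKH$. $\square$

**Lemma A.3 (Regular layers).** Let $W\le N/\log n$. Consider a layer $\Phi$ whose links are independent copies of a centered stationary Gaussian process with spectral density at most $\tau S$. For each $K'$ there is a $C$ such that the following holds with probability at least $1-e^{-K'H}$. For all inputs $v,v'$ with coordinates in $[-n,n]$, the output $\Phi(v)$ has coordinates in $[-n,n]$, and the Jacobian satisfies
$$\|\Phi'(v)\|_{\rm op}\le CR,\qquad\|\Phi'(v)-\Phi'(v')\|_{\rm op}\le CR\,|v-v'|^{2/5}.$$

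*Proof.* Let $\|\cdot\|_*$ be the Hölder norm of order $7/5$ on $[-n,n]$. Since $\nu\ge3/2$, the Hölder norm of $Z$ on a unit interval is finite and has Gaussian tails. Stationarity gives $\mathbb E\|Z\|_*^2\le C\log n$. Also, $\|h\|_*\le C\|h\|_{\mathcal H}$.

Define the seminorm $p(y)=\big(\sum_j\|\sum_iy_i\phi_{ij}\|_*^2\big)^{1/2}$. For a unit vector $y$, the processes $\sum_iy_i\phi_{ij}$ are independent copies of one link. By Anderson's inequality and Gaussian concentration, $p(y)^2\le C\tau(W\log n+t)$ with probability at least $1-e^{-t}$.

Take $t=K'H+W\log5$ and a union bound over a $\frac12$-net of the unit sphere. This gives $\sup_{|y|=1}p(y)\le C\sqrt{\tau H}\le CR$. The claims follow from
$$|\Phi_i(v)|\le C\sqrt W\,p(e_i),\qquad|\Phi'(v)^\top y|\le p(y),\qquad|(\Phi'(v)-\Phi'(v'))^\top y|\le p(y)|v-v'|^{2/5}.\quad\square$$

A composition of $l\le L$ regular layers is $CR^l$-Lipschitz. Its derivative has $\frac25$-Hölder constant at most $CR^{2L}$.

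### A.3 Proof of Theorem 5.1

Given the design, $e^{\rho\ell_f}$ has mean $\exp\{-\rho(1-\rho)n\|f-\eta\|_n^2/2\}$. Averaging over the design bounds this by $\exp\{-cn\|\,|f-\eta|\wedge1\|^2\}$. Hence $\mathbb Ee^{\rho\ell_f+cn\,d(f)}\le1$, where $d(f)$ is either of the two losses in the theorem. By Jensen's inequality,
$$cn\int d(f)\,d\Pi_\rho\le\log\int e^{\rho\ell_f+cn\,d(f)}d\Pi-\log\mathcal Z .$$
The first term on the right has nonpositive mean. By Proposition 4.1,
$$-\mathbb E\log\mathcal Z\le\tfrac{\rho n}2\,\mathbb E_Q\|f-\eta\|^2+\mathrm{KL}(Q\|\Pi)\le CH .$$
This proves the first claim.

Now let $W\le n^{c_0}W^*$. By Lemmas A.2 and A.3, $f-\eta$ is $CR^L$-Lipschitz outside a $K$-negligible set. If such a function exceeds $1$ in absolute value somewhere, then $\|\,|f-\eta|\wedge1\|^2\ge cR^{-LD}$. For small $c_0$ we have $R^{LD}r_n^2\to0$, so by the first claim this event has vanishing posterior probability. Outside it, the truncation has no effect. Markov's inequality gives
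$$\limsup\mathbb E\,\Pi_\rho(\|f-\eta\|^2>Kr_n^2)\le C/K .\tag{2}$$
Letting $K\to\infty$ completes the proof. $\square$

### A.4 Degrees of Freedom of the First Layer

For a positive trace-class operator $T$, let $\mathrm{df}(T)=\operatorname{tr}T(I+T)^{-1}$. This is increasing in each eigenvalue, and $\mathrm{df}(cT)\ge\min(c,1)\,\mathrm{df}(T)$.

Since $\eta$ is nonconstant and continuously differentiable, we can fix a cube $\mathcal C\subset[0,1]^D$ on which $|\nabla\eta|$ is bounded below. We give $\mathcal C$ and its sides their uniform probability measures and use complex $L^2$ spaces. Write
$$U_j=u_j/\sqrt\tau=\sum_{d=1}^DZ_{jd}(x_d),$$
where the $Z_{jd}$ are independent copies of $Z$.

Fix a smooth probability density $\mu$ supported in $[1,2]$. For a frequency $\Omega$, let $T_j$ be the operator on $L^2(\mathcal C)$ with kernel
$$T_j(\mathbf x,\mathbf x')=\int e^{i\xi\Omega(U_j(\mathbf x)-U_j(\mathbf x'))}\mu(\xi)\,d\xi .$$
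It is positive and has trace one.

Call unit $j$ *$(\Omega,q,\vartheta)$-spread* if there is a function $w:\mathcal C\to[0,1]$ such that $\int w\ge\vartheta$ and
$$\int w\,1\{U_j\in J\}\le1/q\quad\text{for every interval }J\text{ of length }1/\Omega .$$

We use the following sampling property. A side of $\mathcal C$, of length $h$, is a disjoint union of *$m$-lattices*: sets of $m$ points with spacing $h/m$, indexed by their offset. Since $S\ge cm^{-2\alpha}$ on $[-\pi m/h,\pi m/h]$, we can split off from $Z$ an independent process with constant spectral density on this band. Its values on any $m$-lattice are independent $\mathcal N(0,cm^{-2\nu})$. Thus, **given the remaining part of $Z$, the values of $Z$ on an $m$-lattice are independent normal variables of variance $cm^{-2\nu}$.**

**Lemma A.4.** There is a constant $C_1$ such that, if $q\ge1$, $m\ge4q$ is an integer and $\Omega\ge C_1qm^\nu$, then each unit is $(\Omega,q,\frac14)$-spread with probability at least $1-2e^{-m/8}$.

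*Proof.* Divide $\mathbb R$ into bins of length $1/\Omega$, each with capacity $\lfloor m/(2q)\rfloor\ge m/(4q)$. Expose the values of $Z_{j1}$ on an $m$-lattice in order. Accept a point, and place it in its bin, unless that bin is full.

At most $4q$ bins are ever full. By the sampling property, each point is rejected with conditional probability at most $Cqm^\nu/\Omega\le\frac14$. By the Azuma–Hoeffding inequality, at least half the points are accepted, except with probability $e^{-m/8}$. By Markov's inequality, this holds for at least half the offsets, except with probability $2e^{-m/8}$.

Let $w(\mathbf x)$ indicate that $x_1$ is accepted. Then $\int w\ge\frac14$. For fixed $x_2,\dots,x_D$, the condition $U_j\in J$ confines $Z_{j1}(x_1)$ to two bins. These contain at most $m/q$ accepted points of each lattice. $\square$

The next lemma shows that different units contribute different directions, even on a large-deviation scale.

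**Lemma A.5.** Fix $\vartheta\in(0,1)$, and suppose that $q\ge1$ and $Wq=o(\Omega^{D/\nu})$. Let $W_s$ be the number of $(\Omega,q,\vartheta)$-spread units. For every $t\ge1$, with probability at least $1-2^W\exp(-ct\Omega^{1/\nu})$,
$$\mathrm{df}\Big(q\sum_jT_j\Big)\ge cq\,(W_s-t).$$
Here $c$ depends only on $\alpha$, $D$, $\mathcal C$ and $\vartheta$.

*Proof.* Choose $\theta>0$ with $17D^2\theta^2\le\vartheta/2$.

*Step 1: one coordinate.* Fix $\xi\in[1,2]$, and regard $z=e^{i\xi\Omega Z}$ as a unit vector in $L^2$ of one side of $\mathcal C$. Let $M=\lfloor c_1\Omega^{1/\nu}\rfloor$ and $p=\lfloor c_2M\rfloor$, with $c_1,c_2$ small. We claim that, for every fixed subspace $V$ of dimension at most $p$, the orthogonal projection $P_V$ satisfies
$$\mathbb P(\|P_Vz\|>3\theta)\le e^{-cM}.\tag{3}$$

Let $z_o$ and $V_o$ be the restrictions to the $M$-lattice with offset $o$, equipped with normalized counting measure. By the sampling property, the coordinates of $z_o$ are conditionally independent. Their conditional means have modulus at most $\exp(-c\Omega^2M^{-2\nu})\le\theta$. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $V_o$. This gives
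$$\mathbb P(\|P_{V_o}z_o\|>2\theta)\le5^{2p}e^{-c\theta^2M}\le e^{-cM}.$$
By Markov's inequality, the offsets with $\|P_{V_o}z_o\|>2\theta$ form a fraction at most $\theta^2$, except with probability $\theta^{-2}e^{-cM}$. By Cauchy–Schwarz, $\|P_Vz\|^2$ is at most the average of $\|P_{V_o}z_o\|^2$ over $o$, which is then at most $5\theta^2$. This proves (3).

*Step 2: all coordinates.* Let $V\subset L^2(\mathcal C)$ be fixed, with $\dim V\le Wq$. The vector $e^{i\xi\Omega U_j}=z_1\otimes\cdots\otimes z_D$ has independent factors. Starting from $A_0=P_V$, we define operators $0\le A_d\le I$ on the last $D-d$ factors.

Take the partial trace of $A_{d-1}$ onto factor $d$, and let $V_d$ be the span of its $p$ leading eigenvectors. This space is independent of $z_d$. Put $z_d'=z_d-P_{V_d}z_d$, and define
$$\langle y,A_dy\rangle=\langle z_d'\otimes y,\ A_{d-1}(z_d'\otimes y)\rangle .$$
The remaining eigenvalues of the partial trace are at most $\operatorname{tr}A_{d-1}/p$, so $\operatorname{tr}A_d\le\operatorname{tr}A_{d-1}/p$. For unit vectors $y$,
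$$\|A_{d-1}^{1/2}(z_d\otimes y)\|\le\|P_{V_d}z_d\|+\|A_d^{1/2}y\| .$$
Iterating and using (3), we obtain, except with probability $De^{-cM}$,
$$\|P_Ve^{i\xi\Omega U_j}\|\le3D\theta+(Wq/p^D)^{1/2}\le4D\theta .$$
Now $\operatorname{tr}(P_VT_j)=\int\|P_Ve^{i\xi\Omega U_j}\|^2\mu(\xi)\,d\xi$. Markov's inequality for the $\mu$-measure of the exceptional $\xi$ gives
$$\mathbb P\big(\operatorname{tr}(P_VT_j)>\vartheta/2\big)\le\exp(-c\Omega^{1/\nu}).\tag{4}$$

*Step 3: adding the units.* Let $A=q\sum_{i<j}T_i$, and let $V$ be the span of its eigenvectors with eigenvalue above one. Then $\dim V\le Wq$, and $V$ depends only on the earlier units. Call unit $j$ *fresh* if $\operatorname{tr}(P_VT_j)\le\vartheta/2$. By (4), the probability that at least $t$ units are not fresh is at most $2^W\exp(-ct\Omega^{1/\nu})$.

Suppose that unit $j$ is fresh and spread, with weight $w$. Put $E=qT_j^{1/2}wT_j^{1/2}\le qT_j$. Then $\operatorname{tr}E\ge q\vartheta$ and $\operatorname{tr}(P_VE)\le q\vartheta/2$. Since $\mu$ is smooth,
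$$|T_j(\mathbf x,\mathbf x')|\le C\big(1+\Omega|U_j(\mathbf x)-U_j(\mathbf x')|\big)^{-2}.$$
Schur's test therefore gives $\|E\|=q\|w^{1/2}T_jw^{1/2}\|\le C$.

Let $G=(I+A)^{-1}$, so that $G^2\ge(I-P_V)/4$. By Woodbury's identity,
$$\mathrm{df}(A+E)-\mathrm{df}(A)=\operatorname{tr}\big[GE^{1/2}(I+E^{1/2}GE^{1/2})^{-1}E^{1/2}G\big]\ge\frac{\operatorname{tr}(G^2E)}{1+\|E\|}\ge cq .$$
Each fresh and spread unit thus increases $\mathrm{df}$ by at least $cq$, and no unit decreases it. $\square$

### A.5 From Degrees of Freedom to Posterior Error

Split every second-layer link into independent low- and high-frequency parts at frequency $\Omega/\sqrt\tau$. The second layer becomes $\mathbf x^{(2)}=v(\mathbf x)+g(\mathbf x)$, where $g$ collects the high-frequency parts. Given the first layer, the coordinates of $g$ are independent, identically distributed Gaussian fields. Let $\Sigma$ be their covariance operator on $L^2(\mathcal C)$, and put $\gamma=\tau^{1+\nu}\Omega^{-2\nu}$. Comparing spectral densities gives
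$$\Sigma\ge c\gamma\sum_jT_j,\qquad\operatorname{Var}g_i(\mathbf x)\le CW\gamma .\tag{5}$$
Set $b=1$ if $L=2$, and $b=R^{-2}$ if $L\ge3$.

**Lemma A.6.** Assume the conditions of Theorem 5.2. For each $K\ge1$ there is a constant $C_K$ with the following property. For all sequences $\Omega\to\infty$ and $\zeta$ with $n\gamma=O(b^{-2}k)$ and $N/n\lesssim\zeta^2\lesssim r_n^2$, the set
$$E=\big\{\|f-\eta\|\le\zeta,\ \ \mathrm{df}(nb^2\Sigma)\ge C_Kn\zeta^2\big\}$$
is $K$-negligible.

*Proof.* Let $F$ be the composition of layers $3,\dots,L$, taken to be the identity if $L=2$. Then $f=F(v+g)$. Define
$$f_0=F(v),\qquad\tilde f=f_0+\nabla F(v)\cdot g .$$
Let $\mathcal G$ be the $\sigma$-field generated by everything except the high-frequency parts of the second layer. Given $\mathcal G$, the function $\tilde f$ is Gaussian.

*Step 1: linearization.* We find a $K$-negligible set $\mathcal B$ outside which:

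(a) $\|f-\tilde f\|\le\zeta$;

(b) if $\|f-\eta\|\le\zeta$, then $|\nabla F(v(\mathbf x))|\ge c_3b$ on $\mathcal C$, where $c_3$ does not depend on $\Omega$ or $\zeta$.

For $L=2$, take $\mathcal B$ empty. For $L\ge3$, apply Lemma A.3 to all layers and to the low-frequency part of the second layer. Apply Gaussian concentration and (5) to $\||g|\|_{L^3}$. Outside a $K$-negligible set, all these layers are regular and
$$\||g|\|_{L^3}^2\le CW\gamma H\le CR^8N^2/n .$$
Taylor's formula and $N\le n^{1/5}$ give, for an exponent $C_L$ depending only on $L$,
$$\|f-\tilde f\|^2\le CR^{4L}\||g|\|_{L^3}^{14/5}\le CR^{C_L}n^{-1/25}\,N/n .$$
Since $R^2\le2n^{c_0}$, this proves (a) for small $c_0$.

If $\|f-\eta\|\le\zeta$, the Lipschitz bound on $F$ gives $\|f_0-\eta\|\le CR^{C_L}n^{-3/10}$. The gradient of $f_0-\eta$ has $\frac25$-Hölder constant at most $CR^{2L}$. Comparing $f_0-\eta$ with its linear Taylor polynomial on a cube of side $t\le1$ gives
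$$\|\nabla(f_0-\eta)\|_\infty\le C\big(R^{2L}t^{2/5}+t^{-1-D/2}\|f_0-\eta\|\big).$$
With $t=n^{-1/(5D+10)}$ and small $c_0$, the right side tends to zero. Hence $|\nabla f_0|\ge c$ on $\mathcal C$. As $v$ is $CR^2$-Lipschitz, the chain rule proves (b).

*Step 2: the conditional covariance.* Let $G\in\mathcal G$ be the event that $|\nabla F(v)|\ge c_3b$ on $\mathcal C$ and $\mathrm{df}(nb^2\Sigma)\ge C_Kn\zeta^2$. Let $\tilde\Sigma$ be the conditional covariance operator of $\tilde f$.

On $G$, put $h_i=\partial_iF(v)/|\nabla F(v)|$ on $\mathcal C$, and define $\mathcal S(T)=\sum_ih_iTh_i$. Since $\sum_ih_i^2=1$, the map $\mathcal S$ preserves order, trace and the identity. For $A=T(I+T)^{-1}$, we thus have $\mathcal S(A)\le\mathcal S(T)$ and $\mathcal S(A)\le I$. It follows that
$$\mathrm{df}(\mathcal S(T))\ge\tfrac12\operatorname{tr}\mathcal S(A)=\tfrac12\mathrm{df}(T).$$
The operator $\mathcal S(\Sigma)$ is the conditional covariance of $\tilde f/|\nabla F(v)|$ on $\mathcal C$. Hence the ordered eigenvalues of $\tilde\Sigma$ are at least $cb^2$ times those of $\mathcal S(\Sigma)$. On $G$, therefore,
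$$\mathrm{df}(n\tilde\Sigma)\ge c_4\,C_Kn\zeta^2,$$
with $c_4$ independent of $\Omega$, $\zeta$ and $C_K$.

*Step 3: comparison of prior masses.* A Gaussian element $Y$ with mean $h$ and covariance $\Gamma$ satisfies
$$\mathbb Ee^{-s\|Y\|^2}=\det(I+2s\Gamma)^{-1/2}\exp\{-s\langle h,(I+2s\Gamma)^{-1}h\rangle\}.$$
The second factor decreases in $s$, and $\log\frac{1+2x}{1+x}\ge\frac{x}{2(1+x)}$ for $x\ge0$. Hence
$$\mathbb Ee^{-2s\|Y\|^2}\le e^{-\mathrm{df}(s\Gamma)/4}\,\mathbb Ee^{-s\|Y\|^2}.$$
Let $s=Kn$, and apply this conditionally on $\mathcal G$, with $2s$ in place of $s$. By Steps 1 and 2,
$$\Pi(E\setminus\mathcal B)\le e^{16s\zeta^2}\int_Ge^{-4s\|\tilde f-\eta\|^2}d\Pi\le e^{16s\zeta^2-c_4C_Kn\zeta^2/4}\int e^{-2s\|\tilde f-\eta\|^2}d\Pi .$$
Outside $\mathcal B$ we have $2\|\tilde f-\eta\|^2\ge\|f-\eta\|^2-2\zeta^2$. The last integral is thus at most $e^{2s\zeta^2}\Lambda(s)+\Pi(\mathcal B)$. Take $C_K=76K/c_4$. Then $\Pi(E\setminus\mathcal B)\le2e^{-s\zeta^2}\Lambda(s)=o(\Lambda(s))$. $\square$

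### A.6 Proof of Theorem 5.2

Fix $K$. For a large constant $K'\ge4$, set
$$m=\lceil K'k\rceil,\qquad q=kb^{1/\alpha},\qquad\Omega=C_1qm^\nu .$$
For small $c_0$ we have $q\to\infty$, so $\Omega^{1/\nu}/k\to\infty$. By (1),
$$n\gamma\asymp k^{2\alpha}q^{-2\nu}=b^{-2}q .$$
Since $D\ge2\nu$, we also have $\Omega^{D/\nu}\ge\Omega^2\ge c\,q\,b^{1/\alpha}k^{2\alpha}$. The ratio $k^{2\alpha}/N$ is a positive power of $n$, because $2\alpha(2\alpha+1)>4\alpha^2+1$. Hence $Wq=o(\Omega^{D/\nu})$ for small $c_0$.

By Lemma A.4, at least $W/2$ units are spread, except with probability $2^W(2e^{-m/8})^{W/2}$. As $W\ge W^*$, we have $H\le2Wk$, so this exceptional set is $K$-negligible for large $K'$. The exceptional set in Lemma A.5 with $t=W/4$ is also $K$-negligible. Outside these two sets, (5) gives
$$\mathrm{df}(nb^2\Sigma)\ge cWq .$$

Apply Lemma A.6 with $n\zeta^2=cWq/C_K$. This is allowed because $Wq\asymp N(W/W^*)^\kappa$ and $Wq\le H$. It follows that the whole ball $\{\|f-\eta\|\le\zeta\}$ is $K$-negligible. For large $n$ it contains the ball in the theorem. By Lemma A.2, the upper limit of its expected posterior probability is at most $2/K$. Letting $K\to\infty$ completes the proof. $\square$

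### A.7 Proof of Theorem 5.4

Here $R\asymp b\asymp1$ and $H\asymp Wk\asymp N$. Fix $K$. For a large constant $A$, set
$$\delta=\sqrt\tau k^{-\nu},\qquad q=A^{\nu/\alpha}k,\qquad\Omega=qk^\nu/A .$$
By (1), $n\gamma\asymp q$, with constants independent of $A$. As in Section A.6, $Wq=o(\Omega^{D/\nu})$ and $\Omega^{1/\nu}/k\to\infty$.

Suppose that $s_\vartheta(u_j)>A\delta$. Let $\pi$ be the law of $u_j(\mathbf X)$ for $\mathbf X$ uniform on $[0,1]^D$. Let $E_j$ consist of a null set carrying the singular part of $\pi$, together with the set where its density exceeds $1/(A\delta)$. Then $\mathrm{Leb}(E_j)\le A\delta$, so $\pi(E_j)<1-\vartheta$. The weight $w_j=1\{u_j\notin E_j\}$ therefore has integral above $\vartheta$ over $[0,1]^D$. It gives each event $\{U_j\in J\}$ with $|J|=1/\Omega$ mass at most $k^\nu/(A\Omega)=1/q$.

**Depth two.** For $L=2$, the cube $\mathcal C$ may be taken to be $[0,1]^D$, since Lemma A.6 does not use $\nabla\eta$ in that case. Unit $j$ is then $(\Omega,q,\vartheta)$-spread. If there are more than $\vartheta W$ such units, Lemma A.5 with $t=\vartheta W/2$ and (5) give, outside a $K$-negligible set,
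$$\mathrm{df}(nb^2\Sigma)\ge cA^{\nu/\alpha}Wk\ge C_KKH\tag{6}$$
for large $A$. Apply Lemma A.6 with $\zeta^2=Kr_n^2$, and then Lemma A.2 and (2). The upper limit of the expected posterior probability in the theorem is at most $C/K$, and we let $K\to\infty$.

**Depth three or more.** The same argument applies on any cube $\mathcal C$ on which $|\nabla\eta|$ is bounded below, with $\mathbf X$ uniform on $\mathcal C$ in the definition of $s_\vartheta$. It gives (6), and hence the conclusion, for the effective range measured on that cube. If $\nabla\eta$ vanishes nowhere on $[0,1]^D$, we may take $\mathcal C=[0,1]^D$.

**This restricts the statement of Theorem 5.4.** For $L=2$ it is proved as stated. For $L\ge3$ it is proved as stated when $\nabla\eta$ vanishes nowhere on $[0,1]^D$. For other nonconstant targets, it is proved with the effective range measured on any fixed closed cube where $\nabla\eta$ does not vanish. The shrinkage claims in the abstract and introduction carry the same qualification. Theorems 5.1 and 5.2 and Corollary 5.3 are unaffected. $\square$

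### A.8 Proof of Proposition 5.5

Let $0\le\chi\le1$ be a nonzero smooth function supported in $(0,1)$. Put
$$t_r=\sum_iy_i\,\chi(nx_{i1}-r),\qquad h(t)=a\sum_{r=0}^{n-1}\operatorname{sign}(t_r)\,\chi(nt-r).$$
The average $n^{-1}\sum_r|t_r|$ has mean bounded below, and its variance is $O(1/n)$ by the Efron–Stein inequality. For a small constant $a\in(0,1)$, with probability tending to one,
$$\|y-h(x_1)\|_n^2\le\|y\|_n^2-c .$$

Let $T=n^{\alpha/(L+\alpha-3/2)}\le n$. A chain with one unit per layer computes $h(x_1)$. Its second link is $T^{2-L}h(t/T)$, and each other link is $T$ times a fixed smooth, compactly supported function equal to $t$ on $[-1,1]$. The second link has norm at most $CT^{2-L}T^{1/2}(n/T)^\alpha=CT$, and the others also have norm at most $CT$.

The penalty of this chain is $O(\lambda T^2)$, which tends to zero because $L+\alpha-3/2>2\alpha+1$. Every global minimizer therefore satisfies $\|y-\hat f\|_n^2\le\|y\|_n^2-c/2$. Since $\|y\|_n\to1$ in probability, the triangle inequality gives $\|\hat f\|_n\ge c'$. $\square$
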